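# How Many Arms Must an Agent Try? The Footprint of Social Learning in Multi Agent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ agents play the same $K$-armed bandit, with $K\ge n$, each can avoid ever trying most of the arms. We call the number of distinct arms an agent plays its *footprint*, and we determine how small the expected footprint can be when regret is near-optimal.

Over an infinite horizon, the answer is $K/n+\ln n$ up to an additive constant, and no knowledge of the arm-gap is needed. Over polynomial horizons the logarithm disappears. For $K=n$, keeping the per-agent regret at $\tilde O(\sqrt t)$ for all $t\le n^c$ takes $\lceil c\rceil+2+o(1)$ arms per agent. With a known horizon $T$ and $m$ arms per agent, the minimax per-agent regret is
$$\tilde\Theta\Big(\sqrt T+n^{-1}(n^{3/2}T)^{1/(2-2^{1-m})}\Big).$$
Thus three arms per agent give the unconstrained rate up to $T=n^2$, and no further. The lower bounds hold even if agents share all their observations. The upper bounds come from one asynchronous algorithm that uses short pairwise messages.

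## 1 Introduction

Sankararaman, Ganesh and Shakkottai [1] introduced a multi-agent Multi Armed Bandit (MAB) algorithm in which an agent plays only the arms it is aware of. It starts with about $K/n$ arms and hears of others through gossip. Given a lower bound on the arm-gap, they show that an agent becomes aware of only $O(K/n+\log n)$ arms in expectation, and they derive their regret bound from this.

This count matters apart from its role in bounding regret. The term $K/n$ is unavoidable, since someone has to try each arm. The term $\log n$ enters their analysis as the time a rumor needs to spread, which suggests that better communication would remove it. We ask how many arms an agent has to try for the group to learn at the optimal rate.

### 1.1 Model Overview

We use the model of [1]. Each of $n$ agents plays the same $K$ Bernoulli arms at the ticks of its own Poisson clock, and may occasionally send a short message to one other agent. Besides regret, we measure an agent's footprint, the number of distinct arms it has played. Returning to an arm played before does not increase the footprint.

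### 1.2 Model Motivations

The first use of an option often has a cost that later uses do not. A clinic must train its staff before offering a new procedure. A server must download and validate a model before serving it. In both cases the total setup cost is proportional to the footprint. A lone learner has to pay for all $K$ arms, whereas a group can share this cost.

### 1.3 Main Result

We answer the question in three settings.

1. **Infinite horizon** - The optimal expected footprint is $K/n+\ln n+O(1)$ (Theorem 1). The lower bound holds for every policy with sublinear worst-case regret, so no amount of communication removes the logarithm.

2. **All times up to $T$** - For $K$ polynomial in $n$, near-optimal regret takes
$$K/n+(1+o(1))\,B(1-n^{-1/B})+O(1)$$
arms, where $B$ is essentially $\log_KT$ (Theorem 2). The middle term is bounded for polynomial horizons, and has order $\ln n$ only when $T=n^{\Omega(\ln n)}$. For $K=n$ and $T=n^c$, the footprint tends to $\lceil c\rceil+2$.

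3. **A known horizon** - For $K=n$ and every fixed number $m\ge2$ of arms per agent, we find the minimax regret up to logarithmic factors (Theorem 3).

In our algorithm, an agent stays with its own arms until they are known to be poor, and then plays a common *champion* arm. When a champion must be replaced, a small fraction of the agents search for a successor that will last a long time.

### 1.4 Comparison with Benchmark Systems

**1. No Communication** - Sublinear regret forces every agent to try all $K$ arms.

**2. Social Learning** - The bound in [1] is about $K/n+722\ln n$ and requires a lower bound on the gap $\Delta$. Ours is $\lceil K/n\rceil+\ln n+3$ without that knowledge. It improves to $K/n+O(1)$ when $K$ and $1/\Delta$ are polynomial in $n$.

**3. Batched Elimination** - For $K=n$, one could give each agent one surviving arm in each of $m$ batches. This yields the batched rate $\tilde O(T^{1/(2-2^{1-m})})$ [10, 11]. Theorem 3 improves on it by a power of $n$ for $m\ge3$ and polynomial horizons. For $m=3$, the rate $T^{4/7}$ becomes $\sqrt T+T^{4/7}n^{-1/7}$.

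**Organization of the Paper** - Section 2 gives the model, Section 3 the algorithm and Section 4 the theorems. Section 5 outlines the proofs, Section 6 discusses earlier work and Section 7 lists open problems. Complete proofs are in Appendices A and B.

## 2 Problem Setting

There are $n\ge2$ agents and $K\ge n$ Bernoulli arms with unknown means $\mu\in[0,1]^K$. Ties are allowed. Write $\Delta_a=\max_b\mu_b-\mu_a$, and let $\Delta$ be the least positive gap, or $1$ if there is none. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 System Model

**Clocks** - The agents have independent unit rate Poisson clocks. At each tick of its clock, called an *epoch*, an agent plays one arm and observes an independent reward.

**Pairwise Policies** - At an epoch, an agent may also send one message of $O(\log(nK))$ bits to an agent of its choice. It may send only $o(t)$ messages in $t$ epochs. It acts on its own observations and the messages it has received.

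**Full Interaction Policies** - Each play may depend on all the clocks and on all earlier plays and rewards of all agents. This class contains the previous one.

### 2.2 Performance Metric

Let $R_i(t)$ be the sum of the gaps of the arms played by agent $i$ in its first $t$ epochs. Let $F_i(t)$ be the number of distinct arms among them, where $t=\infty$ is allowed. For a given policy, define
$$\mathcal R(t)=\sup_\mu\frac1n\sum_{i=1}^n\mathbb E_\mu R_i(t),\qquad \mathcal F(t)=\sup_\mu\frac1n\sum_{i=1}^n\mathbb E_\mu F_i(t).$$
Without a footprint constraint, the benchmark for $\mathcal R(t)$ is $\sqrt{Kt/n}$.

### 2.3 Model Assumptions

The agents know $n$, $K$ and their own indices. Unlike in [1], they know nothing about $\Delta$, and they share a random seed drawn before play begins.

All our upper bounds are achieved by pairwise policies and hold for each agent. All our lower bounds hold under full interaction and for the average over agents. The optimal values below may therefore be defined with either class.

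## 3 Algorithm

The algorithm runs in phases $r=1,2,\dots$. Its only input is a nondecreasing integer function $\sigma$ with $\sigma(r)\le r-2$. After phase $r$, the agents tolerate arms with gap up to about $2^{-\sigma(r)}$.

### 3.1 Notation

Set
$$\kappa=\lceil K/n\rceil,\qquad\lambda=\lceil4\ln K\rceil,\qquad L_r=10(\lambda+r),\qquad N=\lfloor n/\lambda^3\rfloor.$$
Phase $r$ produces a set $S_r$ of surviving arms. We put $S_r=[K]$ for $r\le0$. In each phase, every agent has a *resting arm*, which it plays whenever no other play is prescribed. This includes the epochs in which it sends or waits for messages.

### 3.2 Algorithm Description

**Initialization** - The seed deals the arms uniformly at random into sets $O_1,\dots,O_n$ of fixed sizes $\lfloor K/n\rfloor$ or $\lceil K/n\rceil$. Agent $i$ *owns* $O_i$, and only needs to know which of its own arms survive.

**Tests** - In phase $r$, the procedure $\mathrm{Test}(l,S)$ takes $8\kappa4^lL_r$ epochs of each agent. Agent $i$ plays each arm of $O_i\cap S$ exactly $8\cdot4^lL_r$ times and rests for the remainder. The output consists of the arms of $S$ whose empirical mean in this test is within $\frac32 2^{-l}$ of the largest.

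**Elections** - An election in phase $r$ lists $S_r$ in a fresh uniformly random order $a_1,a_2,\dots$. If $N=0$, the winner is $a_1$.

Otherwise, each position $p\le\min(N,|S_r|)$ receives a team of $\lceil N/p\rceil$ agents. The teams are disjoint blocks of a fresh random ordering of the agents. Together they contain at most $N(2+\ln K)\le n/\lambda^2$ agents. Each member of team $p$ plays $a_p$ exactly $8\kappa4^rL_r$ times. With $\hat\mu_p$ the team's empirical mean, the winner is the arm with the largest score
$$\hat\mu_p-w_p,\qquad w_p=2^{-r-2}\sqrt{p/(\kappa N)}.$$
Ties go to the smaller position.

### 3.3 Algorithm PseudoCode

Initially there is no champion, and each agent rests on one of its own arms. For $r=1,2,\dots$:

1. If $r\in\{\lambda,2\lambda,4\lambda,\dots\}$, obtain $S_r$ by applying the tests of levels $1,\dots,r$ in turn to $[K]$. Otherwise set $S_r=\mathrm{Test}(r,S_{r-1})$.
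2. If $\sigma(r)\ge1$, and either there is no champion or the champion is outside $S_{\sigma(r)}$, hold an election. Its winner becomes the champion.
3. In the next phase, agent $i$ rests on an arm of $O_i\cap S_{\sigma(r)}$ if there is one. Otherwise it *borrows* the champion as its resting arm.

### 3.4 Remarks on the Algorithm

The restarts in Step 1 repair wrong eliminations. Since tests are carried out by owners, repeating them adds nothing to the footprint.

To communicate, we place the agents on a fixed balanced binary tree, and each team on its own such tree. A *sweep* passes values up a tree and results back down. It can compute a maximum, a sum or all prefix sums. Each test needs one sweep, and one more sweep per phase lets the champion's owner announce whether an election is due.

An election starts with a prefix-sum sweep that numbers the arms of $S_r$. The seed permutes these numbers, so each owner knows the positions of its arms. The owner of $a_p$ sends its id to the root of team $p$. Two sweeps within the team spread the id and add up the rewards. A final sweep over all agents selects the best triple (position, id, reward total).

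In phase $r$, each value has $O(r+\ln K)$ bits. It is split into $O(1+r/\ln K)$ messages, each carrying the sender's index and a type tag. There are $O(r)$ sweeps in the first $r$ phases, and $O(\ln t)$ phases in $t$ epochs. Hence an agent sends $O((\kappa+\ln t)\ln t)$ messages in $t$ epochs, and the algorithm is a pairwise policy.

## 4 Main Result

**Theorem 1 (Infinite horizon).** *Let $K\ge n\ge2$.*

*(a) With $\sigma(r)=r-2$, on every instance and for every agent $i$,*
$$\mathbb EF_i(\infty)\le\lceil K/n\rceil+\ln n+3,$$
*and for all $t\ge1$,*
$$\mathbb ER_i(t)\le C\min\bigg\{\sqrt{\frac{Kt\ln(Kt)}n},\ \ \frac1n\sum_{a:\Delta_a>0}\frac{\ln(Kt)}{\Delta_a}+\frac{K\ln(K/\Delta)}{n\Delta}\bigg\}+C\ln^2n.$$
*If $K\le n^\beta$, then also $\mathbb EF_i(\infty)\le K/n+C_\beta(1+\log_K(1/\Delta))$.*

*(b) Every policy with $\mathcal R(t)=o(t)$ satisfies $\mathcal F(\infty)\ge K/n+H_n-1$, where $H_n=\sum_{k=1}^n1/k$.*

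The first bound in (a) and the bound in (b) differ by less than $5$.

Next, let $F^*(\rho,T)$ be the infimum of $\mathcal F(T)$ over policies with $\mathcal R(t)\le\rho\sqrt{Kt/n}$ for all $t\le T$.

**Theorem 2 (All times up to $T$).** *Fix $\beta\ge1$. Let $n\to\infty$ with $n\le K\le n^\beta$ and $\rho\ge\ln^4(KT)$.*

*(a) If $B:=\ln T/\ln(K\rho^2)\ge3$, then, uniformly in $K$, $\rho$ and $T$,*
$$F^*(\rho,T)=\frac Kn+(1+o(1))\,B\big(1-n^{-1/B}\big)+O(1).$$

*(b) If $K=n$, $T=\lfloor n^c\rfloor$ for a fixed $c>0$, and $\rho=n^{o(1)}$, then $F^*(\rho,T)\to\lceil c\rceil+2$.*

Finally, let $R^*_m(T)$ be the infimum of $\mathcal R(T)$ over policies with $\mathcal F(T)\le m+\frac12$.

**Theorem 3 (Known horizon).** *Let $K=n$ and fix an integer $m\ge2$. Put*
$$\Psi=\sqrt T+\frac1n\big(n^{3/2}T\big)^{1/(2-2^{1-m})}.$$
*There is $c_m>0$ such that, for all sufficiently large $n$ and all $T\ge\ln^2n$,*
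$$c_m\Psi\le R^*_m(T)\le C\,\Psi\ln^6(nT).$$
*The upper bound is attained with $\mathbb EF_i(T)\le m+O(1/\ln n)$.*

**Remark 4.** For $K=n$, Theorems 2 and 3 give the largest polynomial horizon at which $m$ arms per agent allow the unconstrained rate, up to logarithms.

| Arms per agent | $3$ | $4$ | $5$ | $m$ |
|---|---|---|---|---|
| Optimal at all times up to $T$ | $n$ | $n^2$ | $n^3$ | $n^{m-2}$ |
| Optimal at a known $T$ | $n^2$ | $n^6$ | $n^{14}$ | $n^{2^{m-1}-2}$ |

**Remark 5.** The expectation in Theorem 1 cannot be replaced by a sure bound below $K$. Suppose an agent never plays all $K$ arms. Take a largest set $U$ of arms that, with positive probability, it has played by some finite epoch. All instances in $(0,1)^K$ have the same null events on finite horizons. So, when the best arm lies outside $U$, the agent is still confined to $U$ with positive probability, and its regret is linear.

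### 4.1 Discussion

The expression $K/n+\log n$ of [1] turns out to be the worst-case answer, for a reason unrelated to rumor spreading. If the gaps lie on widely separated scales, poor arms are exposed one at a time. When $k$ candidates remain, an agent must play one of them without knowing which will be exposed next. It has chosen that one with probability $1/k$, and these probabilities sum to $H_n$.

The scales must be widely separated because the group can pool its samples. In the time needed to estimate all $K$ arms to accuracy $\varepsilon$, it can estimate a few arms to accuracy about $\varepsilon/\sqrt K$. An arm that is good at this finer accuracy remains acceptable about $K$ times longer. This explains the term $\log_KT$.

## 5 Proof Sketch

### 5.1 Upper Bounds

Let $k(l)$ be the number of arms with gap at most $2^{-l}$, and suppose $K=n$. An election succeeds in one of two ways. If much better arms are common among the survivors, it finds one, and the champion lasts a long time. If they are rare, few survivors will remain when the champion is replaced. In both cases the potential $4^l/k(l)$ grows by a factor of nearly $K$ from one champion to the next (Lemma 12). This bounds the number of champions up to a given time.

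A second bound comes from symmetry. Better arms are at least as likely to win an election as worse ones (Lemma 9). Hence the probability that any champion has gap in $(2^{-l'},2^{-l}]$ is at most $1-k(l')/k(l)$ (Lemma 10). Summing over single scales gives $\ln n$. Summing over about $B$ ranges, each containing at most one champion, gives $B(1-n^{-1/B})$.

### 5.2 Lower Bounds

We draw a random chain of sets $V_1\supseteq V_2\supseteq\cdots$ and let the means increase along it by rapidly shrinking steps. For each $j$ there is a time at which low regret forces a typical agent to play in $V_j$, although the group cannot yet locate $V_{j+1}$. The agent then plays in $V_j\setminus V_{j+1}$ with probability about $1-|V_{j+1}|/|V_j|$. These differences are disjoint, so the probabilities add up in the footprint (Proposition 16). The three theorems use different set sizes and steps.

## 6 Related Work

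The closest work is [1], which supplies the model, the idea of restricting each agent to few arms, and the footprint bound quoted in Section 1.4. Chawla et al. [2] removed the need to know $\Delta$, and Newton, Ganesh and Reeve [3] obtained the optimal asymptotic regret constant. Both keep at most $\lceil K/n\rceil+2$ arms *at a time* and exchange arms between phases, so that figure does not bound the footprint. Agarwal, Aggarwal and Azizzadenesheli [4] keep $\lceil K/n\rceil+n-1$ arms at a time. Blanchard and Goyal [14] study agents whose sets of available arms are fixed in advance. We know of no earlier lower bound on the footprint beyond $K/n$, or of any earlier characterization of its trade-off with regret.

Our tests are a form of successive elimination [6]. Assigning arms to owners by public randomness and exchanging only the largest empirical mean is due to Wang et al. [5]. Examining random subsets of different sizes at different accuracies comes from Hyperband [7] and from Katz-Samuels and Jamieson [8], who also select by lower confidence bounds. Allocations proportional to $1/p$ appear in [9]. Our contribution on this side is to use such a search to prolong the life of a champion, together with the potential and symmetry arguments that make the count tight.

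Exponents of the form $1/(2-2^{1-m})$, and lower bounds built on a hierarchy of gaps, are familiar from batched bandits [10, 11] and from bandits with switching constraints [12]. A footprint constraint limits neither the number of updates nor the number of switches among arms already tried. The harmonic sum arises in the same way as in randomized algorithms for uniform metrical task systems [13].

## 7 Conclusion and Open Problems

We have determined how many arms an agent must try in a cooperating group: $K/n+\ln n+O(1)$ in the worst case, and only a constant beyond $K/n$ over polynomial horizons.

Our algorithm chooses its recipients and sends reward totals. The model of [1] permits this, but the algorithm of [1] only sends recommendations to random peers. It is open whether the same bounds can be attained with such messages alone. It is also open how Theorem 3 changes if the limit of $m$ arms must hold surely. Finally, we have not optimized logarithmic factors, and the election teams are nonempty only for very large $n$. A practical version would require further work.

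## Appendix A: Analysis of the Algorithm

Draw in advance the randomness for every test, and for an election in every phase, whether or not it is held. The rewards of resting plays are never used. So the sets $S_r$, the champions and the resting arms are functions of the seed and these draws, and are independent of the clocks.

For $l\ge0$, write
$$G_l=\{a:\Delta_a\le2^{-l}\},\qquad k(l)=|G_l|.$$
The *level* of an arm is $v(a)=\sup\{l:a\in G_l\}$. Optimal arms have level $\infty$.

### A.1 Tests and Regret

The set $S_r$ is obtained from $[K]$ by a chain of tests of levels $1,\dots,r$. Let $\mathcal E_r$ be the event that, in each level-$l$ test of this chain, all empirical means are within $2^{-l-2}$ of the true means.

**Lemma 6.** *We have $\mathbb P(\mathcal E_r^c)\le K^{-19}e^{-4r}$. On $\mathcal E_r$, the output of the level-$l$ test of the chain contains $G_l$ and is contained in $G_{l-1}$. In particular, $G_r\subseteq S_r\subseteq G_{r-1}$.*

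*Proof.* If $r\ge\lambda$, every test of the chain takes place in a phase $r'>r/2$. So, for any $r$, these tests have $L_{r'}\ge5(\lambda+r)$. By Hoeffding's inequality, each estimate fails with probability at most $2e^{-L_{r'}}$. A union bound gives $2rKe^{-5(\lambda+r)}\le K^{-19}e^{-4r}$.

On $\mathcal E_r$, the input to the level-$l$ test contains $G_{l-1}$ by induction, and hence contains an optimal arm. The difference between the largest empirical mean and that of arm $a$ is therefore within $2^{-l-1}$ of $\Delta_a$. Comparing with the threshold $\frac322^{-l}$ gives both inclusions. ∎

**Lemma 7.** *Given the seed and the draws, the expected number of epochs an agent spends in phases $1,\dots,r$ is at most $C(\kappa4^rL_r+r\ln^2n)$.*

*Proof.* Divide the protocol into steps. In a step of length $x$, each agent has at most $x$ prescribed plays or messages and needs only messages from earlier steps. Once all agents have finished the earlier steps, the step takes at most the maximum of $n$ Gamma$(x,1)$ times. Each such time $\Gamma$ has $\mathbb Ee^{\Gamma/2}=2^x$, so the maximum has mean at most $2\ln(n2^x)\le2x+2\ln n$.

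The plays and the dispatch of arm ids form $O(r)$ steps of total length $O(\kappa4^rL_r)$. There are $O(r)$ sweeps, each with $O(\ln n)$ steps of length $O(1+r/\ln K)$. So the time $\tau$ at which everyone has finished phase $r$ has mean at most $C(\kappa4^rL_r+r\ln^2n)$. Since $\tau$ is a stopping time for the clocks, an agent has $\mathbb E\tau$ epochs up to $\tau$ in expectation. ∎

Let $\bar r$ be the largest $r$ such that $r=1$ or $8\kappa4^{r-1}L_{r-1}\le t$. An agent's first $t$ epochs lie in phases $1,\dots,\bar r$, and $L_{\bar r}\le C\ln(Kt)$.

**Proposition 8.** *For every $\sigma$,*
$$\mathbb ER_i(t)\le C\sum_{r=1}^{\bar r}2^{-\sigma(r-1)}\big(\kappa4^rL_r+r\ln^2n\big).\tag{1}$$
*There is an absolute constant $C_0$ such that, for $\sigma(r)=r-d$ with $d\ge2$,*
$$\mathbb ER_i(t)\le C_0\,2^d\ln(Kt)\sqrt{Kt/n}.\tag{2}$$
*For $d=2$, the regret bound of Theorem 1(a) holds.*

*Proof.* The resting arm of phase $r$ lies in $S_{\sigma(r-1)}\cup S_{r-1}$. By Lemma 6, its expected gap is at most $C2^{-\sigma(r-1)}$. Lemma 7 then bounds the regret of resting plays by the right side of (1).

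On $\mathcal E_r$, arms tested at level $l$ in phase $r$ have gap at most $2^{2-l}$, and arms played by teams have gap at most $2^{1-r}$. These plays cost at most $C\kappa2^rL_r+C\kappa4^rL_r\mathbb P(\mathcal E_r^c)$, which is absorbed in (1).

Now let $\sigma(r)=r-d$. The bound (1) is at most $C2^d(\kappa2^{\bar r}L_{\bar r}+\ln^2n)$. If $\bar r\ge2$, then $\kappa4^{\bar r}L_{\bar r}\le t$. If $\bar r=1$, then $R_i(t)\le t\le\sqrt{32\kappa L_1t}$. In both cases,
$$\mathbb ER_i(t)\le C2^d\big(\sqrt{\kappa t\ln(Kt)}+\ln^2n\big).$$
Together with $R_i(t)\le t$ and $\min(t,\ln^2n)\le\sqrt t\ln n$, this gives (2). It also gives the first term of the minimum in Theorem 1(a).

For the second term, take $d=2$. Phases $r\le\log_2(16/\Delta)$ contribute at most $C(\kappa\ln(K/\Delta)/\Delta+\ln^2n)$ to (1). In any later phase, resting arms and team arms lie in $G_{r-4}$ on $\mathcal E_{r-3}\cap\mathcal E_{r-1}\cap\mathcal E_r$, and so are optimal. By Lemmas 6 and 7, failures of these events cost $O(1)$ in total.

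It remains to count test plays made on the events $\mathcal E_r$. Arm $a$ enters a level-$l$ test only if $2^l\le4/\Delta_a$. From one restart to the next, it therefore costs its owner at most $CL/\Delta_a$, where $L$ is the largest $L_r$ used in that stretch. The restart phases double, so these values of $L$ sum to $O(\lambda+\bar r)=O(\ln(Kt))$. Finally, $\mathbb P(a\in O_i)\le2/n$. ∎

### A.2 Counting Champions

The event $\mathcal E=\bigcap_r\mathcal E_r$ fails with probability at most $K^{-19}$, which adds at most $K^{-18}$ to any expected footprint. From now on, we condition on the ownership and the outcomes of all tests, and assume $\mathcal E$. The sets $S_r$ are then fixed and nested.

Let $\chi_r$ be the winner of the election drawn for phase $r$. Tests do not depend on elections, so the $\chi_r$ are independent. Whether an election is held in phase $r$ is determined by $\chi_1,\dots,\chi_{r-1}$.

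Let the successive champions be elected in phases $r_1<r_2<\cdots$ and have levels $v_1,v_2,\dots$. Put $v_0=0$. A champion is replaced only when it is outside $S_{\sigma(r)}\supseteq G_{\sigma(r)}$, and its successor lies in $S_r\subseteq G_{r-1}$. Hence, whenever champion $j+1$ exists, with $j\ge0$,
$$\sigma(r_{j+1})\ge v_j+1,\qquad v_{j+1}\ge r_{j+1}-1\ge v_j+2.\tag{3}$$
In particular, levels strictly increase and there are at most $K$ champions.

**Lemma 9.** *If $a,a'\in S_r$ and $\mu_a\ge\mu_{a'}$, then $\mathbb P(\chi_r=a)\ge\mathbb P(\chi_r=a')$. Consequently, for $0\le l\le l'$,*
$$\mathbb P(\chi_r\in G_{l'})\ge\frac{k(l')}{k(l)}\,\mathbb P(\chi_r\in G_l).$$

*Proof.* If $N=0$, the winner is uniform. Otherwise, generate the rewards at position $p$ as $\mathbf 1\{U\le\mu_{a_p}\}$, using uniform variables $U$ attached to the position. Exchanging $a$ and $a'$ in the ordering preserves its law. Suppose $a'$ wins before the exchange. Afterwards, the score at its position has not decreased and no other score has increased. So $a$ wins, which proves the first claim.

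If $l'\le r-1$, both probabilities in the display equal $1$. Otherwise $G_{l'}\subseteq S_r$, and $G_{l'}$ consists of the $k(l')$ best of the at most $k(l)$ arms in $G_l\cap S_r$. The first claim then gives the display. ∎

**Lemma 10.** *For $0\le l\le l'<\infty$, the probability that some champion has level in $[l,l')$ is at most $1-k(l')/k(l)$.*

*Proof.* Let $\mathcal A_r$ be the event that an election is held in phase $r$ and no earlier champion has level at least $l$. It is independent of $\chi_r$. Since levels increase, the probability in question is
$$\sum_r\mathbb P(\mathcal A_r)\,\mathbb P(\chi_r\in G_l\setminus G_{l'})\le\Big(1-\frac{k(l')}{k(l)}\Big)\sum_r\mathbb P(\mathcal A_r,\ \chi_r\in G_l),$$
by Lemma 9. The events in the last sum are disjoint. ∎

**Proposition 11.** *For every $\sigma$, an agent serves on at most $1/\lambda$ teams in conditional expectation. Unconditionally, $\mathbb EF_i(\infty)\le\kappa+\ln n+3$.*

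*Proof.* Apply Lemma 10 to single levels and use $1-x\le\ln(1/x)$. The expected number of champions with finite level at least $l$ is then at most $\ln k(l)$. At most one champion is optimal, so the expected number of elections is at most $1+\ln K\le\lambda$. Each uses agent $i$ with probability at most $\lambda^{-2}$, independently of the past. This proves the first claim.

Sort the arms by decreasing mean, breaking ties in a fixed way. Let $Z$ be the smallest rank of an arm in $O_i$, and let $u$ be that arm's level. Over the random ownership,
$$\mathbb EZ=\frac{K+1}{|O_i|+1}\le n.\tag{4}$$
If $u=\infty$, the agent never borrows. Otherwise $k(u+1)\le Z$, and the agent borrows after phase $r$ only if $\sigma(r)\ge u+1$. The champion then lies in $G_{\sigma(r)-1}\subseteq G_u$. So every borrowed champion has level at least $u$.

At most one champion has level $u$, at most one has level $\infty$, and the others number at most $\ln Z$ in expectation. Each team assignment adds at most one arm. Averaging with (4) and Jensen's inequality gives
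$$\mathbb EF_i(\infty)\le\kappa+2+\ln n+1/\lambda+K^{-18}\le\kappa+\ln n+3.\qquad∎$$

### A.3 How Long a Champion Lasts

Assume now that $K\le n^\beta$ and that $n$ is large. Define
$$W=\frac N{2\lambda}\ge2,\qquad\Lambda=\kappa W,\qquad\gamma=\frac{\ln\Lambda}{\ln W},\qquad\phi(l)=\frac{4^l}{k(l)^\gamma},\qquad\phi(\infty)=\infty.$$
Then $\Lambda\ge K/(C\ln^4K)$ and $1\le\gamma=O_\beta(1)$, with $\gamma=1$ when $K=n$. Also, $\phi(l+1)\ge4\phi(l)$.

**Lemma 12.** *With probability at least $1-2K^{-3}$, every champion satisfies*
$$\phi(v_j+2)>\Lambda\,\phi(r_j-1).\tag{5}$$

*Proof.* Fix $r$, and let $l$ be the largest integer with $\phi(l)\le\Lambda\phi(r-1)$. We show that $v(\chi_r)\ge l-1$ with probability at least $1-2K^{-4}$. This suffices, because at most $K$ elections are held and the decision to hold one is independent of its outcome.

If $l\le r$, the claim follows from $S_r\subseteq G_{r-1}$. Suppose $l>r$, and put $y=k(r-1)/k(l)\ge1$. The definition of $l$ gives $4^{l-r+1}y^\gamma\le\Lambda=W^\gamma$. Hence
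$$y\le W\qquad\text{and}\qquad4^{l-r+1}y\le\kappa W.$$
Let $p=\lceil\lambda y\rceil\le2\lambda y\le N$. At least a fraction $1/y$ of $S_r$ lies in $G_l$. So, except with probability $e^{-\lambda}\le K^{-4}$, an arm of $G_l$ occupies one of the first $p$ positions.

Team $p'$ takes at least $8\kappa4^rL_rN/p'$ samples. By Hoeffding's inequality, every team's empirical mean is within its $w_{p'}$ of the true mean, except with probability $2Ne^{-L_r}\le K^{-4}$.

Suppose neither exception occurs. The winner's mean is at least its score, and its score is at least $\max_a\mu_a-2^{-l}-2w_p$. Moreover,
$$(2w_p)^2=\frac{4^{-r-1}p}{\kappa N}\le\frac{4^{-r-1}y}{\kappa W}\le4^{-l}.$$
Thus $\chi_r\in G_{l-1}$. ∎

Failure of (5) adds at most $2K^{-2}$ to an expected footprint. Together with team service and failure of $\mathcal E$, this is $O(1/\ln n)$.

Write $h(x)=x(1-n^{-1/x})$. This function is increasing and concave, with $h(0+)=0$ and
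$$(1-e^{-1})\min(x,\ln n)\le h(x)\le\min(x,\ln n).$$
In particular, $h(\theta x+b)\le\theta h(x)+b$ for $\theta\ge1$ and $b\ge0$. Also, $h(\ln^{3/2}n)=(1-o(1))\ln n$.

**Proposition 13.** *Let $\sigma(r)=r-d$, $A=4^{d-2}\Lambda$ and $\bar B=\ln(nK^\gamma T)/\ln A$. Then*
$$\mathbb EF_i(T)\le\kappa+\min\{\lfloor\bar B\rfloor,\ h(\bar B)+2\}+O(1/\ln n),$$
$$\mathbb EF_i(\infty)\le\kappa+1+\log_A(K^\gamma/\Delta^2)+O(1/\ln n).$$

*Proof.* Put $x(v)=\log_A(\phi(v+2)/\phi(2))$, so that $x(v_0)=0$. By (3), $r_{j+1}-1\ge v_j+d$, and hence
$$\phi(r_{j+1}-1)\ge4^{d-2}\phi(v_j+2).\tag{6}$$
When (5) holds, it follows that $x(v_{j+1})>x(v_j)+1$ for $j\ge0$.

Let $M$ be the number of champions with $\kappa4^{r_j}\le T$. Only these can be borrowed within $T$ epochs. For $0\le j<M$, (6) gives $\phi(v_j+2)\le4^{1-d}T/\kappa$. Since $\phi(2)\ge16K^{-\gamma}$,
$$A^{x(v_j)+1}\le4^{-3}WK^\gamma T\le A^{\bar B}.$$
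So $x(v_j)\le\bar B-1$ for $j<M$. Under (5), this implies $M\le\bar B$.

For the bound involving $h$, take $u$ and $Z$ as in Proposition 11, with $u<\infty$. The sets
$$\{v\ge u+1:\lfloor x(v)\rfloor=z\},\qquad z=1,\dots,\lfloor\bar B\rfloor,$$
are consecutive finite intervals $[l_z,l_{z+1})$ of levels, some possibly empty. Set aside champion $M$ and a possible champion of level $u$. Under (5), the other borrowed champions have levels in distinct intervals. By Lemma 10, the expected number of intervals that contain a champion's level is at most
$$\sum_z\Big(1-\frac{k(l_{z+1})}{k(l_z)}\Big)\le\bar B\big(1-Z^{-1/\bar B}\big).$$
Here we used the AM–GM inequality, the fact that the ratios have product at least $1/k(u+1)\ge1/Z$, and monotonicity of the right side in $\bar B$. The right side is concave and increasing in $Z$, so by (4) its mean is at most $h(\bar B)$.

Finally, a suboptimal champion has $4^{v_j}\le\Delta^{-2}$. Under (5), it therefore satisfies $j\le x(v_j)\le\log_A(K^\gamma/\Delta^2)$. At most one champion is optimal, which gives the second display. ∎

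### A.4 Proofs of the Upper Bounds

**Theorem 1(a)** - Use Propositions 8 and 11, and the second display of Proposition 13 with $d=2$. For $n$ bounded in terms of $\beta$, the last assertion of the theorem follows from Proposition 11 alone. ∎

**Theorem 2** - Let $d$ be the largest integer with $C_02^d\ln(KT)\le\rho$. For large $n$ we have $d\ge2$, and (2) gives the required regret. Moreover,
$$A\ge\frac{K\rho^2}{C\ln^2(KT)\ln^4K}.$$

For (a), suppose first that $B\le\ln^{3/2}n$. Then $\ln\ln(KT)=o(\ln(K\rho^2))$, so $\ln A\ge(1-o(1))\ln(K\rho^2)$ and $\bar B\le(1+o(1))B+O(1)$. Proposition 13 gives the claim. If $B>\ln^{3/2}n$, then $h(B)=(1-o(1))\ln n$, and Proposition 11 gives the claim.

For (b), we have $\kappa=\gamma=1$, and $A\ge n\ln^2n/C>n$ for large $n$. Thus $\bar B<c+2$, so $\lfloor\bar B\rfloor\le\lceil c\rceil+1$. Proposition 13 bounds the footprint by $\lceil c\rceil+2+o(1)$. ∎

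**Theorem 3** - Here $\kappa=\gamma=1$ and $\Lambda=W$. Let $D\ge0$ be the least integer for which $P:=2^{D-2}W$ satisfies $P^{2-2^{1-m}}>n^{3/2}T$. Then $2^D\le C\Psi\ln^4n$. Take
$$\sigma(r)=\min\{r-2,\ 2r-D\}.$$
Since $2^{-\sigma(r-1)}\le2^{3-r}+2^{D+2-2r}$, (1) gives
$$\mathbb ER_i(T)\le C(\sqrt T+2^D)\ln^2(nT)\le C\Psi\ln^6(nT).$$

Suppose (5) holds and champion $m$ exists. Put $s_j=W4^{r_j}$, and for $j<m$ put $y_j=k(r_j-1)/k(v_j+2)\ge1$. By (3), the intervals $[r_j-1,v_j+2)$ are disjoint, so $\prod_{j<m}y_j\le n$.

Inequality (5) says that $4^{v_j}>s_j/(64y_j)$, while (3) gives $4^{r_{j+1}}\ge2^{D+1+v_j}$. Hence $s_1\ge P$ and $s_{j+1}\ge P\sqrt{s_j/y_j}$. By induction,
$$s_m\ge P^{2-2^{1-m}}\prod_{j<m}y_j^{-2^{j-m}}\ge\frac{P^{2-2^{1-m}}}{\sqrt n}>nT.$$
So $4^{r_m}>T$, and an agent borrows at most $m-1$ champions in its first $T$ epochs. Adding its one own arm gives $\mathbb EF_i(T)\le m+O(1/\ln n)$. ∎

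## Appendix B: Proofs of the Lower Bounds

Fix a full interaction policy. Choose an agent uniformly at random, and choose one of its first $t$ epochs uniformly at random. Let $X_t$ be the arm played at that epoch. Let $n_a$ be the number of plays of arm $a$, by all agents, before that moment. Since the clocks are independent and have equal rates, $\sum_a\mathbb En_a\le nt$.

**Lemma 14.** *For $\mu,\mu'\in[1/4,3/4]^K$, the laws of $X_t$ under $\mu$ and $\mu'$ are at total variation distance at most*
$$\Big(\tfrac83\sum_a(\mu_a-\mu_a')^2\,\mathbb E_\mu n_a\Big)^{1/2}.$$

*Proof.* Condition on the clocks, the seed and the chosen agent and epoch. The group is then a single bandit policy making a fixed number of plays. By the divergence decomposition [15, Lemma 15.1], the relative entropy between the two histories is $\sum_a\mathrm{kl}(\mu_a,\mu'_a)\,\mathbb E_\mu n_a$. Now use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))\le\frac{16}3(x-y)^2$, average over the conditioning, and apply Pinsker's inequality. ∎

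**Lemma 15.** *If all means are at most $3/4$, the probability that no agent plays a given arm in its first $T$ epochs is at most*
$$q:=16\,\mathcal R(T)/T+2ne^{-T/14}.$$

*Proof.* Let $\mathcal C$ be the event that every agent has between $T/4$ and $T$ epochs in the time interval $[0,T/2]$. Poisson tail bounds give $\mathbb P(\mathcal C^c)\le2ne^{-T/14}$. Let $\mathcal U$ be the event that $\mathcal C$ holds and the arm is not played in $[0,T/2]$.

The probability of $\mathcal U$ does not change if the arm's mean is raised to $1$. In that instance, every agent has regret at least $T/16$ on $\mathcal U$, so $\mathbb P(\mathcal U)\le16\mathcal R(T)/T$. The event in the statement is contained in $\mathcal U\cup\mathcal C^c$. ∎

**Proposition 16.** *Let $\eta\in(0,1)$ and $J\ge1$. Take integers $K\ge k_1\ge\dots\ge k_{J+1}=1$, and numbers $\delta_0=1/4$ and $0<\delta_j\le\delta_{j-1}/2$ for $1\le j\le J$. Suppose that positive integers $t_1,\dots,t_{J+1}\le T$ satisfy*
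$$\mathcal R(t_j)\le\eta\,t_j\delta_{j-1}\quad(j\le J+1),\qquad11\,nt_j\delta_j^2\,\frac{k_{j+1}}{k_j}\le\eta^2\quad(j\le J).\tag{7}$$
*Then*
$$\mathcal F(T)\ge(1-q)\frac{K-k_1}n+\sum_{j=1}^J\Big(1-\frac{k_{j+1}}{k_j}\Big)+1-2(J+1)\eta.\tag{8}$$

*Proof.* Let $V_0=[K]$. For $1\le j\le J+1$, let $V_j$ be a uniformly random subset of $V_{j-1}$ of size $k_j$. Put $V_{J+2}=\emptyset$ and $k_{J+2}=0$. Give the arms of $V_j\setminus V_{j+1}$ the mean $\nu_j=\frac14+\sum_{s<j}\delta_s\le\frac34$, and call this instance $\mu$.

For $1\le j\le J+1$, define $\mu^{(j)}$ by $\mu^{(j)}_a=\min(\mu_a,\nu_j)$. In this instance, arms outside $V_j$ have gap at least $\delta_{j-1}$. By (7), $X_{t_j}\in V_j$ with probability at least $1-\eta$. Given $V_1,\dots,V_j$, the run under $\mu^{(j)}$ is independent of $V_{j+1}$. Averaging over the chain,
$$\mathbb P_{\mu^{(j)}}\big(X_{t_j}\in V_j\setminus V_{j+1}\big)\ge1-\frac{k_{j+1}}{k_j}-\eta.$$

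The instances $\mu^{(j)}$ and $\mu$ coincide when $j=J+1$. Otherwise they differ only on $V_{j+1}$, by at most $2\delta_j$. By the same independence, the expectation of $\sum_{a\in V_{j+1}}n_a$ under $\mu^{(j)}$ is at most $nt_jk_{j+1}/k_j$. Lemma 14 and Jensen's inequality bound the average total variation distance by
$$\Big(\tfrac{32}3\,nt_j\delta_j^2\,k_{j+1}/k_j\Big)^{1/2}\le\eta.$$
So, under $\mu$, a uniformly chosen agent plays an arm of $V_j\setminus V_{j+1}$ within $T$ epochs with probability at least $1-k_{j+1}/k_j-2\eta$.

By Lemma 15, the arms outside $V_1$ contribute at least $(1-q)(K-k_1)/n$ to the average footprint. The sets $V_j\setminus V_{j+1}$ are disjoint, so these contributions add. Thus the right side of (8) is a lower bound on average over the chain, and hence for some instance. ∎

**Proof of Theorem 1(b).** Take $J=n-1$ and $k_j=n+1-j$. Since $\mathcal R(t)=o(t)$, we can choose $t_1,\delta_1,t_2,\delta_2,\dots,t_n$ in turn so that (7) holds. As $T\to\infty$, we have $q\to0$. Letting $\eta\to0$ afterwards in (8) gives $\mathcal F(\infty)\ge(K-n)/n+H_n$. ∎

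**Proof of the lower bounds in Theorem 2.** For $\eta\le1/2$, put $Q=22\rho^2K/\eta^4$ and
$$t_j=\Big\lceil\frac{\rho^2K}{n\eta^2\delta_{j-1}^2}\Big\rceil,\qquad\delta_j^2=\frac{\delta_{j-1}^2\,k_j}{Q\,k_{j+1}}.$$
Then $\delta_j\le\delta_{j-1}/2$ and $nt_j\le2\rho^2K/(\eta^2\delta_{j-1}^2)$, so (7) holds provided that $t_{J+1}\le T$. Since $\delta_J^2=k_1/(16Q^J)$, we have $t_{J+1}\le Q^{J+1}/(nk_1)$. Hence (8) holds whenever
$$Q^{J+1}\le nk_1T.\tag{9}$$

(a) Take
$$\eta=\ln^{-2}n,\qquad J=\Big\lfloor\min\Big\{\ln^{3/2}n,\ \frac{\ln T}{\ln Q}-1\Big\}\Big\rfloor,\qquad k_j=\big\lceil n^{(J+1-j)/J}\big\rceil.$$
We have $\ln Q=(1+o(1))\ln(K\rho^2)$. So $J\ge1$, (9) holds, and $h(J)\ge(1-o(1))h(B)-2$. The assumption $B\ge3$ gives $qK/n=o(1)$.

Since $k_{j+1}/k_j\le n^{-1/J}+n^{-(J+1-j)/J}$, the sum in (8) is at least
$$h(J)-\frac1{n^{1/J}-1}\ge h(J)-\frac J{\ln n}=(1-o(1))h(J).$$
Also $J\eta=o(1)$. Therefore $\mathcal F(T)\ge K/n+(1-o(1))h(B)-O(1)$.

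(b) Take $\eta=1/\ln n$, $J=\lceil c\rceil$, $k_1=\lceil n/\ln n\rceil$ and $k_j=\lceil k_1^{(J+1-j)/J}\rceil$. Then $Q=n^{1+o(1)}$, and (9) holds for large $n$ because $\lceil c\rceil+1<c+2$. The quantities $q$, $k_1/n$ and $k_{j+1}/k_j$ all tend to $0$. So (8) gives $\mathcal F(T)\ge\lceil c\rceil+2-o(1)$. ∎

**Proof of the lower bound in Theorem 3.** Write $\mathcal R=\mathcal R(T)$ and $J=m-1$.

First set all means to $1/2$, and then raise a uniformly chosen arm by $\delta=1/(8\sqrt T)$. By Lemma 14 and Jensen's inequality, $X_T$ equals the raised arm with probability at most $1/n+(8T\delta^2/3)^{1/2}\le3/4$. Hence $\mathcal R\ge\sqrt T/32$, which is at least $1$ for large $n$.

If $T\le n^{2^J-2}$, then $\Psi\le2\sqrt T$ and we are done. We are also done if $\mathcal R\ge T/128$, since $\Psi\le2T$. Assume neither holds. Then $q\le1/4$ for large $n$.

Put $\eta=1/(20m)$ and $Y=22n\mathcal R/\eta^3$. The bounds on $\mathcal R$ and $T$ give $Y\ge n^{2^{J-1}}$. Take $k_1=\lfloor\eta n\rfloor$, $k_{j+1}=\lfloor\eta k_j\rfloor$ for $j<J$, and $k_{J+1}=1$. Define
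$$\delta_j=\tfrac14Y^{-1+2^{-j}}\quad(0\le j<J),\qquad\delta_J=\tfrac14\sqrt{k_J}\,Y^{-1+2^{-J}},\qquad t_j=\Big\lceil\frac{\mathcal R}{\eta\delta_{j-1}}\Big\rceil.$$
Since $Y^{2^{-J}}\ge\sqrt n\ge2\sqrt{k_J}$, we have $\delta_j\le\delta_{j-1}/2$ for all $1\le j\le J$. Also, $t_j\le2\mathcal R/(\eta\delta_{j-1})$ and $Y\delta_j^2k_{j+1}/k_j\le\delta_{j-1}$, which together give the second condition in (7).

Suppose $t_{J+1}\le T$. Then $\mathcal R(t_j)\le\mathcal R$ gives the first condition in (7), and (8) yields
$$\mathcal F(T)\ge m+1-q-3m\eta>m+\tfrac12,$$
contrary to assumption. Therefore
$$T<t_{J+1}\le\frac{8\,\mathcal R\,Y^{1-2^{-J}}}{\eta\sqrt{k_J}}.$$
For large $n$ we have $k_J\ge\eta^Jn/2$. It follows that $(n\mathcal R)^{2-2^{1-m}}\ge c'_m\,n^{3/2}T$ for some $c'_m>0$. Together with $\mathcal R\ge\sqrt T/32$, this proves $\mathcal R\ge c_m\Psi$. ∎
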